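# Margin Capacity of Linear Multi-Class Models whose Outputs are Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

On a bounded domain, a linear multi-class model can be rescaled so that its outputs are probabilities, without changing any decision. This constraint is therefore invisible to the extensions of the VC dimension, as Elisseeff, Guermeur and Paugam-Moisy point out for their regression combiner. We ask how much capacity it removes once a margin $\gamma$ is required.

With $Q$ categories in dimension $n$, the available methods give a capacity of order $Qn$ or $n/\gamma^2$. We prove that it is $O(n/\gamma)$, on every domain and for every $Q$. If the domain is a convex body with enough symmetries and $\gamma$ lies in an explicit range, the optimal number of on-line mistakes is, up to absolute constants,

$$Qn\ln\Big(1+\frac{\theta}{Q\gamma}\Big),$$

where $\theta^n$ is the largest fraction of the volume that an inscribed simplex can occupy. The minimax risk is that of an unconstrained model with $\min(Q,\theta/\gamma)$ categories.

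We also derive a guaranteed risk, and determine the capacity of the regression combiner for all numbers of classifiers and categories and all margins below a constant.

## 1 Introduction

Elisseeff, Guermeur and Paugam-Moisy [6] bound the risk of a multi-class model by its empirical margin risk plus a term involving a covering number. They apply the result to the multivariate linear regression (MLR) combiner, a linear model whose weights are constrained so that its outputs are probabilities. They observe, after [8], that the multi-class extensions of the VC dimension do not see this constraint, whereas a margin bound can exploit it. They use it to bound the norm of the weights, which only affects a logarithm.

The constraint says much more than that: the $Q$ outputs are nonnegative and share one unit of mass. We study the following question, which we have not found in the literature. *What is the margin capacity of a linear model whose outputs are probabilities, and does it keep growing with the number of categories?*

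The framework is as follows. The input space is a convex body $\mathcal X\subset\mathbb R^n$. The affine functions on $\mathcal X$ form a space $\mathcal A$ of dimension $d=n+1$, and $\mathcal A_+$ is the cone of those that are nonnegative on $\mathcal X$. Let $Q\ge2$, and let $S_Q$ be the probability simplex of $\mathbb R^Q$. The model is

$$\mathcal H=\{h\in\mathcal A^Q:\ h(\mathcal X)\subset S_Q\}.$$

For $g\in\mathcal A^Q$, the canonical function of [6] is

$$\Delta g_k(x)=\tfrac12\Big(g_k(x)-\max_{l\ne k}g_l(x)\Big).$$

The risk $R(h)$ is the probability that $\Delta h_y(x)\le0$. The empirical margin risk $R^\gamma_{s_m}(h)$ is the fraction of an i.i.d. sample $s_m$ on which $\Delta h_y(x)<\gamma$. We ignore measurability issues. The letters $c,C$ denote positive absolute constants, $\asymp$ means equality up to such constants, and $|\cdot|$ denotes volume.

Section 2 defines the capacity measures and reviews earlier bounds. Section 3 states the main theorem. Section 4 proves the upper bound, and Section 5 derives a guaranteed risk from the same idea. Section 6 proves the lower bounds. Section 7 treats the MLR combiner and quantum measurements.

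## 2 Capacity measures and earlier bounds

A sequence or distribution of examples is *$\gamma$-separable* if some $h\in\mathcal H$ satisfies $\Delta h_y(x)\ge\gamma$ on all of them (almost surely, for a distribution).

**Definition 1 (Capacity measures)**

- $M$ is the smallest worst-case number of mistakes of a deterministic on-line learner on $\gamma$-separable sequences. The learner is told the category after each prediction.
- $\mathcal R_m$ is the minimax expected risk over $\gamma$-separable distributions, for possibly randomized learners given $m$ examples.
- $N$ is the largest number of points $x_i$, each with two distinct categories $k_i,l_i$, such that every choice of one of the two categories per point is $\gamma$-separable. Such points are called *shattered*.

The following relations are standard. The bound $Qd/m$ uses the compression idea of [5].

**Lemma 1** *We have $N\le\min(M,Qd)$ and $\mathcal R_m\le\min(M,Qd)/m$. If $\gamma\le1/2$, then $N\ge2$ and $\mathcal R_m\ge c\min(1,N/m)$.*

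**Proof** An adversary can force a mistake on each shattered point, so $N\le M$. The linear forms $g\mapsto g_{k_i}(x_i)-g_{l_i}(x_i)$ take all sign patterns, so they are independent and $N\le Qd$.

Run an optimal on-line learner on the sample and return the rule used at a uniformly chosen round. Its expected risk is at most $M/m$.

Alternatively, return the $g\in\mathcal A^Q$ of least Euclidean norm with $g_{y_i}(x_i)-g_l(x_i)\ge1$ for all $i$ and all $l\ne y_i$. By the Kuhn–Tucker conditions and Carathéodory's theorem, at most $Qd$ constraints determine it. It therefore makes at most $Qd$ leave-one-out errors, and its expected risk is at most $Qd/(m+1)$.

Let $u\in\mathcal A$ map $\mathcal X$ onto $[-1,1]$. The models $h_{1,2}=(1\pm f)/2$ with $f\in\{\pm1,\pm u\}$ shatter two points. Finally, put mass $p=\min(1/N,1/(m+1))$ on each of $N-1$ shattered points and the rest on the last one, and choose the labelling at random. Each of the first $N-1$ points is absent from the sample with probability at least $1/e$. Hence $\mathcal R_m\ge(N-1)p/(2e)$. ∎

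Earlier bounds are of two kinds.

The first kind counts parameters. The logarithm of the covering number is bounded in [6] by $Qd\ln(\sqrt2Q/\gamma)$. The Natarajan dimension of linear machines has order $Qd$ [5], and is now known exactly [14]. These bounds are linear in $Q$.

The second kind uses norms, as do the multi-class perceptron [4], the bounds of [13] and vector contraction [18]. These can avoid the factor $Q$, but the resulting capacity is proportional to $\gamma^{-2}$. For instance, an optimal design $\nu$ on $\mathcal X$ satisfies $g(x)^2\le d\int g^2\,d\nu$ for all $g\in\mathcal A$, while $\sum_k\int h_k^2\,d\nu\le1$ on $\mathcal H$. The perceptron then gives $M\le Cd/\gamma^2$.

## 3 The main theorem

**Definition 2 (Simplex ratio)** *The simplex ratio of $\mathcal X$ is $\theta=\max_T(|T|/|\mathcal X|)^{1/n}$, where $T$ ranges over the simplices contained in $\mathcal X$.*

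All our quantities are affine invariants. We may thus put $\mathcal X$ in *Löwner position*, where the ellipsoid of least volume containing it is the unit ball $B$. Every affine bijection of $\mathcal X$ is then an orthogonal map.

**Definition 3 (Enough symmetries)** *The body $\mathcal X$ has enough symmetries if these orthogonal maps have no common invariant subspace other than $\{0\}$ and $\mathbb R^n$.*

Examples are simplices, their Cartesian powers, $\ell_p$ balls and sets of quantum states. Write

$$\Phi(t)=Qn\ln\Big(1+\frac{t}{Q\gamma}\Big).$$

We have $\Phi(t)\le nt/\gamma$. By concavity, multiplying $t$ by a constant changes $\Phi(t)$ by at most that constant.

**Theorem 1**

*(i) For every convex body and every $\gamma>0$,*
$$M\le C\,\Phi(1)\le Cn/\gamma .$$
*If $\gamma\le c/\sqrt n$ and $\min(Q,1/\gamma)\le2^n$, then also $M\ge c\,\Phi(1/\sqrt n)$.*

*(ii) If $\mathcal X$ has enough symmetries, then $M\le C\,\Phi(\theta)$ for every $\gamma>0$. If moreover $\gamma\le c\,\theta$ and $\min(Q,1/\gamma)\le2^n$, then*
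$$M\asymp Qn\ln\Big(1+\frac{\theta}{Q\gamma}\Big),\qquad N\asymp n\min\Big(Q,\frac\theta\gamma\Big),\qquad \mathcal R_m\asymp\min\Big(1,\frac Nm\Big).$$

Thus the capacity stops growing at about $\theta/\gamma$ categories. A simplex has $\theta=1$ and a ball has $\theta\asymp1/\sqrt n$, so both bounds in (i) are attained. At $\gamma=Q^{-1/2}$, the upper bound in (i) improves on both $Qd$ and $d/\gamma^2$ by a factor of order $\sqrt Q$.

## 4 Bound on the number of mistakes

We perturb each output by a random *nonnegative* affine function. The mean of the perturbation is the same for all categories, so it does not affect decisions. The divergence caused by shifting it by $h_k$ is linear in $h_k$, where a Gaussian perturbation would give a quadratic term. Since $\sum_kh_k=1$, the total stays bounded as $Q$ grows.

The exponential law on a cone goes back to Koszul and Vinberg [23]. Its symmetric counterpart is the $K$-norm mechanism of Hardt and Talwar [9], who also use volumes and the slicing problem to match upper and lower bounds. Lemma 2 below is a version for cones of the capacity formula for the additive exponential noise channel [22].

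We use three facts about a real log-concave variable $Y$ with standard deviation $\varsigma>0$:

- (F1) $\mathbb P(Y\le\mathbb EY)\ge1/e$ [15].
- (F2) $\mathbb P(|Y-\mathbb EY|\ge t\varsigma)\le e^{1-t}$ [15].
- (F3) If $Y\ge0$, then $\varsigma\le\mathbb EY$ [10].

Linear images of log-concave laws are log-concave.

### 4.1 The perturbation

Place the origin at the Santaló point of $\mathcal X$. This is the interior point for which the polar body

$$\mathcal X^\circ=\{w:\langle w,x\rangle\le1\text{ for all }x\in\mathcal X\}$$

has centroid $0$.

**Definition 4 (Noise level)** *Let $G$ have density proportional to $e^{-d\,g(0)}$ on $\mathcal A_+$. The noise level of $\mathcal X$ is $\kappa=\max_{x\in\mathcal X}\sqrt{\operatorname{Var}G(x)}$.*

Every nonzero $g\in\mathcal A_+$ can be written $a(1-\langle w,\cdot\rangle)$ with $a>0$ and $w\in\mathcal X^\circ$, and the Jacobian is $a^n$. Hence $G=A(1-\langle W,\cdot\rangle)$, where $A$ is gamma with shape and rate $d$, and $W$ is independent and uniform on $\mathcal X^\circ$. It follows that

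$$\mathbb EG(x)=1,\qquad \operatorname{Var}G(x)=\frac1d+\Big(1+\frac1d\Big)\mathbb E\langle W,x\rangle^2. \tag{1}$$

For $x\in\mathcal X$, the variable $G(x)$ is nonnegative and log-concave. So (F3) gives $\kappa\le1$.

**Lemma 2** *Let $\sigma>0$ and let $G_1,\dots,G_Q$ be independent copies of $G$. Let $\mu_0$ be the law of $((\sigma+1/Q)G_k)_k$. For $h\in\mathcal H$, let $\rho_h$ be the law of $(h_k+\sigma G_k)_k$. Then*

$$\mathrm{KL}(\rho_h\|\mu_0)=Qd\ln\Big(1+\frac1{Q\sigma}\Big).$$

**Proof** Put $\sigma'=\sigma+1/Q$. Up to a factor independent of $\sigma$, the density of $\sigma G$ on $\mathcal A_+$ is $\sigma^{-d}e^{-d\,g(0)/\sigma}$. Since $h_k\in\mathcal A_+$, the support of $\rho_h$ lies in that of $\mu_0$. Since $\sum_kh_k(0)=1$, the logarithm of the density ratio at $(h_k+\sigma G_k)_k$ is

$$Qd\ln\frac{\sigma'}\sigma-d\sum_kG_k(0)+\frac d{\sigma'}\Big(1+\sigma\sum_kG_k(0)\Big).$$

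The last two terms have expectations $-Qd$ and $d(1+Q\sigma)/\sigma'=Qd$. ∎

### 4.2 The learner

The learner is a soft version of the centre-of-gravity method (see [16] for cutting planes in on-line learning). It always predicts with a linear machine.

**Theorem 2** *For every convex body, every $Q$ and every $\gamma>0$,*

$$M\le6\,Qd\ln\Big(1+\frac{2\kappa}{Q\gamma}\Big)\le\frac{12\,d\kappa}\gamma .$$

**Proof** Take $\sigma=\gamma/(2\kappa)$. The learner keeps a law $\mu$ on $\mathcal A^Q$, initially $\mu_0$. At $x$, it predicts a category $\hat y$ maximizing $\mathbb E_\mu g_k(x)$. If the true category $y$ is different, it multiplies $\mu$ by $e^{-\ell}$ and normalizes, where

$$\ell(g)=\Big(1-\frac{g_y(x)-g_{\hat y}(x)}\gamma\Big)_+ .$$

As $\ell$ is convex, $\mu$ remains log-concave.

*Decrease of the mass.* At a mistake, $g_y(x)-g_{\hat y}(x)$ has nonpositive mean under $\mu$. By (F1), $\ell\ge1$ with probability at least $1/e$. Hence

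$$\mathbb E_\mu e^{-\ell}\le1-e^{-1}+e^{-2}\le e^{-1/4}. \tag{2}$$

*Loss of the perturbed target.* Let $h$ separate the sequence, so that $h_y(x)-h_{\hat y}(x)\ge2\gamma$. The variable $\xi=G_{\hat y}(x)-G_y(x)$ is symmetric, so $\mathbb E\xi_+^2\le\kappa^2$. Using $(z-1)_+\le z_+^2/4$, we obtain

$$\mathbb E_{\rho_h}\ell\le\mathbb E\Big(\frac{\sigma\xi}\gamma-1\Big)_+\le\frac{\sigma^2\kappa^2}{4\gamma^2}=\frac1{16}. \tag{3}$$

*Comparison.* Suppose that $T$ mistakes have occurred, with losses $\ell_1,\dots,\ell_T$. By (2), Jensen's inequality and (3),

$$-\frac T4\ \ge\ \ln\mathbb E_{\mu_0}e^{-\sum_i\ell_i}\ \ge\ -\frac T{16}-\mathrm{KL}(\rho_h\|\mu_0). \tag{4}$$

Thus $T\le\frac{16}3\mathrm{KL}(\rho_h\|\mu_0)$, and Lemma 2 concludes. ∎

## 5 A derived guaranteed risk

Combining Lemma 2 with the PAC-Bayesian treatment of margins [12] gives a bound of the form studied in [6]. No separability is assumed.

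**Theorem 3** *Fix $\gamma>0$ and $m\ge8$. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*

$$R(h)\le R^\gamma_{s_m}(h)+\sqrt{\frac{D+\ln(2\sqrt m/\delta)}{2m}}+\frac2m,$$

*where*

$$D=Qd\ln\Big(1+\frac{2\kappa\ln(eQm)}{Q\gamma}\Big)\le\frac{2d\kappa}\gamma\ln(eQm).$$

**Proof** Take $\sigma=\gamma/(2\kappa\ln(eQm))$, so that $\mathrm{KL}(\rho_h\|\mu_0)=D$. Fix $(x,y)$. By (F2) and a union bound, with probability at least $1-1/m$ we have $\sigma|G_k(x)-1|<\gamma/2$ for all $k$. In that case $g=(h_k+\sigma G_k)_k$ satisfies $|\Delta g_y(x)-\Delta h_y(x)|<\gamma/2$. Therefore

$$\mathbb 1_{\{\Delta h_y(x)\le0\}}-\frac1m\ \le\ \rho_h\{\Delta g_y(x)\le\gamma/2\}\ \le\ \mathbb 1_{\{\Delta h_y(x)<\gamma\}}+\frac1m .$$

The PAC-Bayesian theorem [17] states the following for a loss in $[0,1]$ and $m\ge8$. With probability $1-\delta$, for every $\rho$, the $\rho$-averaged risk exceeds its empirical value by at most $\sqrt{(\mathrm{KL}(\rho\|\mu_0)+\ln(2\sqrt m/\delta))/(2m)}$. Apply it to the loss $\mathbb 1_{\{\Delta g_y(x)\le\gamma/2\}}$. ∎

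## 6 How to bound the capacity from below

**Definition 5 (Cube)** *The body $\mathcal X$ carries a $(J,t)$-cube if it contains points $x_1,\dots,x_J$ with the following property. For every $v\in[-1,1]^J$, some $u\in\mathcal A$ satisfies $|u|\le1$ on $\mathcal X$ and $u(x_i)=tv_i$ for all $i$.*

We rely on four published theorems. Background on the first three is in [2].

- (T1) *Slicing* (Klartag and Lehec [11]). The covariance $\Sigma$ of the uniform law on a convex body $U\subset\mathbb R^n$ satisfies $(\det\Sigma)^{1/(2n)}\asymp|U|^{1/n}$. The lower estimate is classical.
- (T2) *Santaló, and Bourgain and Milman* [1]. If $0$ is the Santaló point of $\mathcal X$, then $(|\mathcal X||\mathcal X^\circ|)^{1/n}\asymp1/n$.
- (T3) *Milman and Pajor* [20]. If a convex body $U$ has centroid $0$, then $|U\cap-U|\ge2^{-n}|U|$.
- (T4) *Mendelson and Vershynin* [19]. For $0<\epsilon<1$, a set $F\subset[-1,1]^n$ has an $\epsilon$-cover of size at most $(2/\epsilon)^{C\,\mathrm{fat}_F(c\epsilon)}$ in the norm $n^{-1/2}\|\cdot\|_2$. Here $\mathrm{fat}_F$ is the fat-shattering dimension.

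### 6.1 Proof of the main theorem

The proof has four steps. The body $\mathcal X$ is in Löwner position.

**1 - Volumes**

By John's theorem, there is a centred probability measure on unit vectors of $\mathcal X$ with covariance $I/n$. For any subspace of dimension $i$, one of these vectors is thus at squared distance at least $(n-i)/n$ from it. A greedy choice gives $x_1,\dots,x_n\in\mathcal X$ with

$$|\det(x_1,\dots,x_n)|\ge\sqrt{n!/n^n}\ge e^{-n/2}. \tag{5}$$

The largest simplex in $\mathcal X$ therefore has volume at least $e^{-n/2}/n!$. By Hadamard's inequality, its volume is at most $2^n/n!$. Hence

$$\theta\asymp\frac1{n|\mathcal X|^{1/n}}. \tag{6}$$

**Lemma 3** *If $\mathcal X$ has enough symmetries, then $\theta\asymp\kappa\asymp|\mathcal X^\circ\cap-\mathcal X^\circ|^{1/n}$.*

**Proof** The only invariant point is $0$, so it is the Santaló point. Every invariant symmetric matrix is a multiple of $I$, because its eigenspaces are invariant. By (T1), a uniform point $W$ of $\mathcal X^\circ$ satisfies $\mathbb E\langle W,x\rangle^2\asymp|\mathcal X^\circ|^{2/n}\|x\|^2$. Since $\mathcal X^\circ\supset B$, we have $|\mathcal X^\circ|^{2/n}\ge c/n$. So (1) gives $\kappa\asymp|\mathcal X^\circ|^{1/n}$. The other comparisons follow from (6), (T2) and (T3). ∎

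**2 - From volume to a cube**

**Lemma 4** *Every $\mathcal X$ carries a $(J,t)$-cube with $J\ge cn$ and $t\ge c/\sqrt n$. If it has enough symmetries, one can take $t\ge c\,\theta$.*

**Proof** Let $U=B$ in the first case and $U=\mathcal X^\circ\cap-\mathcal X^\circ$ in the second. In both cases $U$ is convex and symmetric, and $|\langle w,x\rangle|\le1$ on $U\times\mathcal X$. Let $\tau=|U|^{1/n}$. It suffices to obtain $t\ge c\tau$.

Let $W$ be uniform on $U$, and put $Y_i=\langle W,x_i\rangle/\tau$ with the points of (5). The covariance of $W$ is a multiple of $I$, so (T1) gives $\mathbb EY_i^2\le C_0$ for an absolute constant $C_0$. By (5), the differential entropy of $Y$ satisfies $H(Y)\ge-n/2$.

Set $b=2e^2(1+C_0)$, and let $\pi_b$ clip each coordinate to $[-b,b]$. Let $F\subset[-1,1]^n$ be the set of values of $\pi_b(Y)/b$. Take a minimal $b^{-2}$-cover of $F$ in the norm of (T4), of size $\mathcal N$. Let $\hat Y$ be $b$ times the centre nearest to $\pi_b(Y)/b$. Since $(|z|-b)_+\le z^2/b$,

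$$\frac1n\,\mathbb E\|Y-\hat Y\|_1\le\frac{C_0}b+\frac1b=\frac1{2e^2}.$$

A random vector with $\mathbb E\|Z\|_1\le na$ has entropy at most $n\ln(2ea)$. Consequently

$$-\frac n2\le H(Y)\le\ln\mathcal N+H(Y-\hat Y)\le\ln\mathcal N-n .$$

So $\ln\mathcal N\ge n/2$. By (T4), $F$ fat-shatters a set $I$ of at least $cn$ coordinates, at an absolute scale.

For $\varepsilon\in\{\pm1\}^I$, let $w_\varepsilon\in U$ realize the pattern $\varepsilon$. Clipping is nondecreasing and 1-Lipschitz, so $w'_\varepsilon=(w_\varepsilon-w_{-\varepsilon})/2\in U$ satisfies

$$\varepsilon_i\langle w'_\varepsilon,x_i\rangle\ge t\qquad(i\in I)$$

with $t=c\tau$. The compact convex set $\{(\langle w,x_i\rangle)_{i\in I}:w\in U\}$ thus has support function at least $t\|\cdot\|_1$. It therefore contains $[-t,t]^I$. ∎

**3 - From one cube to many pairs of categories**

We divide the unit of mass among $r$ pairs of categories. One part of the input is an address, which selects the pair that wins. The other part decides between the two members of that pair.

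**Lemma 5** *Suppose that $\mathcal X$ carries a $(3j+2,t)$-cube. Let $0<\eta\le1$, and let the integers $r,L\ge1$ satisfy*

$$2r\le Q,\qquad r\le(2\pi e\eta)^{-j/2},\qquad 2^Lr\le\frac{\eta t}{96\gamma}.$$

*Then $N\ge rj$ and $M\ge rjL$.*

**Proof** Name the points of the cube $p_i,p'_i,q_i$ for $1\le i\le j$, and $q_+,q_-$. The functions $u_a$ and $f_a$ below are supplied by Definition 5, so they are bounded by 1 on $\mathcal X$.

*Addresses.* A ball of radius $\sqrt{\eta j}$ in $\mathbb R^j$ has volume at most $(2\pi e\eta)^{j/2}$. Hence $[0,1]^j$ contains a set $\Omega$ of $r$ points at mutual squared distances at least $\eta j$. For $a\in\Omega$, put

$$z_a=\frac1j\sum_i\big(a_ip_i+(1-a_i)p'_i\big).$$

Choose $u_a$ with $u_a(p_i)=-t(1-a_i)^2$ and $u_a(p'_i)=-ta_i^2$, vanishing at the $q_i$ and at $q_\pm$. Expanding the squares gives

$$u_a(z_a)-u_b(z_a)=\frac tj\|a-b\|^2\ge\eta t\qquad(b\in\Omega,\ b\ne a).$$

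*Models.* Given $v\in[-1,1]^{\Omega\times\{1,\dots,j\}}$, choose $f_a$ with $f_a(q_i)=tv_{ai}$ and $f_a(q_\pm)=\pm t$, vanishing at the $p_i$ and $p'_i$. Let $\bar u$ be the average of the $u_a$. Index $2r$ categories by the pairs $(a,\pm)$ and set

$$h_{a,\pm}=\frac1{2r}\Big(1+\frac{u_a-\bar u}4\pm\frac\eta{16}f_a\Big).$$

The other outputs are zero. These functions are nonnegative and sum to 1, so $h\in\mathcal H$.

*Margins.* For $s\in[-1,1]$, consider the point

$$x=x(a,i,s)=\frac13\Big(z_a+q_i+\frac{1-s}2q_++\frac{1+s}2q_-\Big)\in\mathcal X .$$

At this point $f_b(x)=t(v_{bi}-s)/3$ for every $b$, and $u_a(x)-u_b(x)\ge\eta t/3$ for $b\ne a$. Let $y=(a,\operatorname{sign}(v_{ai}-s))$. The quantity $2r(h_y(x)-h_l(x))$ is then

- equal to $\eta t|v_{ai}-s|/24$ if $l$ is the other category of address $a$;
- at least $\eta t/12-\eta t/24=\eta t/24$ if $l$ has another address;
- at least 1 if $l$ is unused.

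Hence

$$\Delta h_y(x)\ge\frac{\eta t}{96r}\min(1,|v_{ai}-s|). \tag{7}$$

Taking $s=0$ and $v_{ai}=\pm1$ shatters $rj$ points.

For the on-line bound, the adversary performs $L$ bisections of $[-1,1]$ for each $(a,i)$. It presents $x(a,i,s)$ with $s$ the midpoint of the current interval, announces a category $(a,\pm)$ that the learner did not predict, and keeps the corresponding half. Let $v_{ai}$ be the midpoint of the last interval. It is at distance at least $2^{-L}$ from every $s$ used for $(a,i)$. By (7), the sequence is $\gamma$-separable. ∎

**4 - Conclusion of the proof**

The upper bounds in Theorem 1 follow from Theorem 2, the inequality $\kappa\le1$, and Lemmas 3 and 1.

For the lower bounds, take the cube of Lemma 4 and let $j=\lfloor(J-2)/3\rfloor$. There are absolute constants $n_0$ and $\alpha>0$ such that $j\ge\alpha n$ when $n\ge n_0$. Assume first that $n\ge n_0$. Put $\eta=4^{-1/\alpha}/(2\pi e)$, so that $(2\pi e\eta)^{-j/2}\ge2^n$, and set

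$$\beta=\frac{\eta t}{192\gamma},\qquad r=\lfloor\min(Q/2,\beta)\rfloor,\qquad L=\lfloor\log_2(2\beta/r)\rfloor .$$

The hypothesis on $\gamma$ ensures $\beta\ge1$. Also $r\le\min(Q,1/\gamma)\le2^n$, so Lemma 5 applies. It gives $N\ge rj\ge cn\min(Q,t/\gamma)$.

If $\beta\le Q/2$, then $rL\ge\beta/2$. Otherwise $r\ge Q/3$ and $L\ge\frac12\log_2(4\beta/Q)$. In both cases $rL\ge cQ\ln(1+\beta/Q)$, whence $M\ge c\,\Phi(t)$.

If $n<n_0$, then $\min(Q,1/\gamma)$ is bounded, and the claims reduce to $N\ge2$ and $M\ge c\ln(1/\gamma)$. The first is in Lemma 1. For the second, let $u$ map $\mathcal X$ onto $[-1,1]$ and bisect on the parameter $v\in[-1,1]$ of $h_{1,2}=\frac12\pm\frac14(u-v)$.

The lower bound on $\mathcal R_m$ follows from Lemma 1. ∎

The symmetry hypothesis cannot be dropped from (ii). Let $T$ be a regular simplex inscribed in the unit ball of dimension $j=\lfloor n/\ln n\rfloor$. Let $\mathcal X$ be the product of $\sqrt{j/n}\,T$ with the unit ball of dimension $n-j$. Then $\mathcal X\subset\sqrt2B$ and $|\mathcal X|^{1/n}\ge c/\sqrt n$, so $\theta\le C/\sqrt n$. Yet its capacity is at least that of $T$, which is of order $n/(\gamma\ln n)$ when $Q\ge1/\gamma$ and $2^{-j}\le\gamma\le c$.

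### 6.2 The covering number keeps growing

The capacity measure of [6] is $\mathcal N_{\infty,1}(\gamma/2,\Delta\mathcal H^\gamma,2m)$. It is the largest covering number, over sets of $2m$ points, of the functions $\Delta h$ clipped to $[-\gamma,\gamma]$. The distance is the maximum over the points of the $\ell_1$ distance between output vectors. No sharper estimate of this number could have given Theorem 3.

**Proposition 1** *Suppose that $\mathcal X$ carries a $(J,t)$-cube, and that $\gamma<t/8$, $Q\ge1/\gamma$ and $2m\ge J$. Then*

$$\ln\mathcal N_{\infty,1}(\gamma/2,\Delta\mathcal H^\gamma,2m)\ge QJ/24 .$$

**Proof** Let $r=\lfloor(Q-1)/2\rfloor\ge Q/3$ and $\lambda=1/(2r+2)\le\gamma$. For $v\in\{\pm1\}^{r\times J}$, choose $u_a$ bounded by 1 with $u_a(x_i)=tv_{ai}$. Take the outputs $\lambda(1\pm u_a)$ for $1\le a\le r$, one output $2\lambda$, and zero for any remaining category. The first $2r$ components of $\Delta h$ are $\lambda(\pm u_a-1)/2$, and they are not clipped.

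By the Gilbert–Varshamov bound, there are at least $e^{rJ/8}$ matrices $v$, any two of which differ in at least a quarter of their entries. Two of them differ in at least $r/4$ entries of some column $i$. At $x_i$, their $\ell_1$ distance is at least $\lambda tr/2\ge t/8>\gamma$. No ball of radius $\gamma/2$ contains both. ∎

## 7 Applications

### 7.1 The MLR combiner

The combiner receives the outputs $x_1,\dots,x_P\in S_Q$ of $P$ classifiers. Thus $\mathcal X=S_Q^P$ and $n=P(Q-1)$. The constraint $v\in V$ of [6] says exactly that

$$h(x)=\sum_{j=1}^P\alpha_jA_jx_j,\qquad \alpha\in S_P,\quad A_j\text{ column-stochastic}. \tag{8}$$

Every affine map from a product of simplices to a probability simplex has this form. Indeed, write $h_k=\sum_j\langle w_{kj},x_j\rangle$, and move constants between the blocks until their minimal entries agree. These minima sum to $\min h_k\ge0$, so all weights are nonnegative. The identity $\sum_kh_k=1$ then forces the column sums in block $j$ to have a common value $\alpha_j$, with $\sum_j\alpha_j=1$. So the combiner is precisely $\mathcal H$.

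**Theorem 4** *For the MLR combiner with $P\ge1$, $Q\ge2$ and $\gamma\le c$,*

$$N\asymp\begin{cases}PQ^2&\text{if }\gamma\sqrt P\le1/Q,\\[2pt] Q\sqrt P/\gamma&\text{if }1/Q\le\gamma\sqrt P\le1,\\[2pt] \big(Q+\ln(\gamma^2P)\big)/\gamma^2&\text{if }\gamma\sqrt P\ge1,\end{cases}$$

*and $\mathcal R_m\asymp\min(1,N/m)$. In the last two ranges $M\asymp N$. In the first, $M\asymp PQ^2\ln\big(1+1/(Q\gamma\sqrt P)\big)$.*

**Proof**

*Small margins.* Permuting the classifiers, and the categories within each classifier, provides enough symmetries. The circumradius of $\mathcal X$ is $\sqrt{P(1-1/Q)}$ and its volume is $(\sqrt Q/(Q-1)!)^P$. After rescaling, (6) gives $\theta\asymp1/\sqrt P$. Also $Q\le2^n$.

Theorem 1 and Lemma 1 thus give all the claims when $\gamma\sqrt P\le c_0$, for an absolute constant $c_0>0$. They also give the upper bounds whenever $\gamma\sqrt P\le1$. It remains to bound $N$ from below for $\gamma\sqrt P\ge c_0$, and $M$ from above for $\gamma\sqrt P\ge1$.

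*Lower bound for large margins.* By Lemma 4, for all $s\ge1$ and $q\ge2$, the body $S_q^s$ carries a cube with $J\ge csq$ and $t=c_1/\sqrt s$, where $c_1\le1$ is absolute. Take

$$s=\min\big(P,\lfloor c_1^2/(4\gamma^2)\rfloor\big)\asymp\gamma^{-2}.$$

Then $t\ge2\gamma$, and the models $h_{1,2}=(1\pm u)/2$ shatter the points of the cube. Taking $q=Q$ and using only $s$ classifiers gives $N\ge cQ/\gamma^2$. This settles the range $c_0\le\gamma\sqrt P\le1$.

Next let $q=\lfloor\log_2(P/s)\rfloor$. We may assume $q\ge2$, since otherwise $\ln(\gamma^2P)\le C$. Index $s2^q$ classifiers by the pairs $(i,T)$ with $i\le s$ and $T\subset\{1,\dots,q\}$. Embed $\xi\in S_q^s$ in $\mathcal X$ by letting classifier $(i,T)$ output $(\xi_i(T),1-\xi_i(T),0,\dots,0)$, the other classifiers being constant.

If $u$ is affine and $|u|\le1$ on $S_q^s$, the representation (8) shows that $(1+u)/2$ is a convex combination of the functions $\xi_i(T)$. Each of these is the restriction of a coordinate of $\mathcal X$. So $u$ extends to $\mathcal X$ with the same bound, and $\mathcal X$ carries the cube. Hence $N\ge csq\ge c\ln(\gamma^2P)/\gamma^2$.

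*Upper bound for large margins.* We combine the sampling device of [21] with Gaussian noise. Let $K=\lceil12/\gamma^2\rceil$, and let $\Gamma_1,\dots,\Gamma_K$ be independent standard Gaussian $Q\times Q$ matrices. For $h$ as in (8), draw $K$ indices independently from $\alpha$ and sort them as $j_1\le\dots\le j_K$. Let $\rho_h$ now be the law of

$$g(x)=\frac1K\sum_{i=1}^K(A_{j_i}+\Gamma_i)x_{j_i}.$$

Define $\mu_0$ in the same way, with a uniformly chosen sorted sequence and without the matrices $A_j$. As $\|A_j\|_F^2\le Q$,

$$\mathrm{KL}(\rho_h\|\mu_0)\le\ln\binom{P+K-1}K+\frac{KQ}2\le C\,\frac{Q+\ln(\gamma^2P)}{\gamma^2}.$$

Under $\rho_h$, the difference $g_y(x)-g_l(x)$ has mean $h_y(x)-h_l(x)$ and variance at most $3/K$. If this mean is at least $2\gamma$, Chebyshev's inequality gives

$$\rho_h\{g_l(x)\ge g_y(x)\}\le1/16. \tag{9}$$

Since $\mu_0$ need not be log-concave, we replace prediction by the mean with a maximal lottery [7]. Given the current law $\mu$, let $b_{kl}=\mu\{g_k(x)\ge g_l(x)\}$. By the minimax theorem, some $p\in S_Q$ satisfies $\sum_kp_k(b_{kl}-b_{lk})\ge0$ for all $l$. Since $b_{kl}+b_{lk}\ge1$, it follows that $\sum_{k\ne l}p_kb_{kl}\ge(1-p_l)/2$.

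Predict a category of largest weight $p_k$. At a mistake we have $p_y\le1/2$, and we update $\mu$ with the loss

$$\ell(g)=\frac1{1-p_y}\sum_{k\ne y}p_k\,\mathbb 1_{\{g_k(x)\ge g_y(x)\}}\in[0,1].$$

Then $\mathbb E_\mu\ell\ge1/2$, so $\mathbb E_\mu e^{-\ell}\le(1+e^{-1})/2\le e^{-1/4}$. By (9), $\mathbb E_{\rho_h}\ell\le1/16$. Inequality (4) therefore holds again and gives the required bound on $M$. ∎

For comparison, the parameter count of [6] gives order $PQ^2\ln(Q/\gamma)$. The combiner is the convex hull of $PQ^Q$ maps, so the voting argument of [21] gives $(Q\ln Q+\ln P)/\gamma^2$, up to further logarithms. At $\gamma=1/\sqrt{PQ}$, both are at least of order $PQ^2$, whereas the capacity is of order $PQ^{3/2}$.

The protein experiment of [6] has $P=Q=3$, $m=147518$ and $\gamma=0.1$, so it has too few categories to show this effect. Even there, Theorem 3 with $d=7$, $\kappa\le1$ and $\delta=0.05$ gives a control term below $0.019$. The value reported in [6], at an unspecified confidence level, is $0.025$.

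### 7.2 Quantum measurements

Let $\mathcal X$ be the set of density matrices on $\mathbb C^q$, with $q\ge2$. Then $\mathcal H$ is the set of quantum measurements with $Q$ outcomes. The task is to predict the most likely outcome from a description of the state.

Here $d=q^2$, and unitary conjugation provides enough symmetries. The law of Definition 4 has density proportional to $e^{-q\operatorname{tr}G}$ on the positive matrices. This is the law of $ZZ^*/q$, where $Z$ is a $q\times q$ standard complex Gaussian matrix. Hence $\operatorname{Var}\operatorname{tr}(Gx)=\operatorname{tr}(x^2)/q$ and $\kappa=1/\sqrt q$.

Theorem 2 gives

$$M\le12\,q^{3/2}/\gamma$$

for any number of outcomes. By Theorem 1, this order is exact when $2^{1-q^2}\le\gamma\le c/\sqrt q$ and $Q\ge1/(\gamma\sqrt q)$. Cheng, Hsieh and Yeh [3] proved the fat-shattering bound $O(q/\gamma^2)$ for two outcomes, and suggested treating further outcomes one at a time.

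## 8 Conclusion

Requiring the outputs of a linear model to be probabilities removes no decision rule, but it bounds the margin capacity by $O(n/\gamma)$ for any number of categories. On a domain with enough symmetries, the capacity is that of at most about $\theta/\gamma$ categories. Neither the extensions of the VC dimension nor the covering number of [6] detect this.

Several points are left open. For a body without symmetries, the two bounds of Theorem 1(i) can differ by a factor $\sqrt n$. Margins above $c\,\theta$ are treated sharply only for the MLR combiner, and we have no matching lower bound when both $Q$ and $1/\gamma$ exceed $2^n$. We also have not determined how much of the factor $\ln(eQm)$ in Theorem 3 is necessary.
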